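# A Short Proof of a Sufficient Condition for the Finite-Region Stability of 2D-Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-region stability (FRS) is the counterpart of finite-time stability for 2D-systems. Liang, Cosentino, Merola, Romano and Amato showed that a linear time-varying discrete-time Roesser system is finite-region stable on a rectangle whenever a difference linear matrix inequality has a block-diagonal solution obeying suitable bounds. Their proof sweeps the rectangle by anti-diagonals and runs a separate recursion in each of three subregions. This paper proves the same theorem, under the same hypotheses, by a single three-line estimate. The decrease of the Lyapunov function at a point is at most its total decrease over the rectangle between the origin and that point, and the total telescopes. An example shows that the usual dissipation inequality on such rectangles would not suffice by itself.

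## I. Introduction

Finite-time stability (FTS) [1], [2] asks that every trajectory starting in one prescribed set remain in another over a given bounded interval. For two-dimensional (2D) systems, such as the Roesser model [3], the interval becomes a rectangle and the initial state becomes data on two of its sides. The resulting property is called finite-region stability (FRS). Sufficient conditions for time-invariant Roesser models are given in [4], [5].

Linear time-varying 2D-systems were treated by Liang, Cosentino, Merola, Romano and Amato [6]. Their main result, [6, Theorem 1], derives FRS from a block-diagonal solution of a difference linear matrix inequality (DLMI), subject to bounds in the region and along its sides. Their design methods for iterative learning control and for state feedback both rest on it. The proof in [6], which is the only one known to us, occupies several pages, and its authors attribute the difficulty to the finiteness of the region.

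A different tool is familiar from other parts of 2D theory. The increment of a block-diagonal Lyapunov function is a discrete divergence [7], [8], so its sum over a rectangle reduces to boundary terms. This is standard in $H_\infty$ and dissipativity analysis; see [9] and, for the formulation closest to ours, [10, Definition 2 and Theorem 1]. We borrow this summation and claim no novelty for it. In its usual form it bounds the energy leaving a rectangle, whereas FRS requires a bound on the whole state at one point.

The contribution of this paper is the observation that, if the corner term of the sum is kept, the same summation gives exactly the pointwise bound required. This proves [6, Theorem 1] in full, with no subdivision of the region, no recursion and no auxiliary result.

Section II fixes the definitions. Section III states and proves the theorem, and compares the argument with earlier ones. Section IV concludes.

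**Notation.** For nonnegative integers $N_1,N_2$, we put $\mathcal N_r:=\{0,1,\dots,N_r\}$, $r=1,2$. Matrices are real and of compatible sizes. For symmetric $X$ and $Y$, we write $X>Y$ ($X\ge Y$) when $X-Y$ is positive definite (semidefinite). The block-diagonal matrix with blocks $X$ and $Y$ is $\operatorname{diag}(X,Y)$.

## II. Preliminary Definitions

### A. Finite-Region Stability of 2D-Systems

We study the Roesser system

$$
\begin{pmatrix}x_1(h+1,k)\\ x_2(h,k+1)\end{pmatrix}=A(h,k)\,x(h,k),\qquad
x(h,k):=\begin{pmatrix}x_1(h,k)\\ x_2(h,k)\end{pmatrix},
\tag{1}
$$

for $(h,k)\in\mathcal N_1\times\mathcal N_2$. The boundary vectors $x_1(0,k)$, $k\in\mathcal N_2$, and $x_2(h,0)$, $h\in\mathcal N_1$, determine $x_1$ on $\{0,\dots,N_1+1\}\times\mathcal N_2$ and $x_2$ on $\mathcal N_1\times\{0,\dots,N_2+1\}$.

**Definition 1** ([6]). Let $R(h,k)=\operatorname{diag}(R_1(k),R_2(h))$ and $\Gamma(h,k)=\operatorname{diag}(\Gamma_1(h,k),\Gamma_2(h,k))$ be symmetric positive definite weights, with $\Gamma_1(0,k)<R_1(k)$ for $k\in\mathcal N_2$ and $\Gamma_2(h,0)<R_2(h)$ for $h\in\mathcal N_1$. System (1) is *finite-region stable* with respect to $(\mathcal N_1\times\mathcal N_2,R,\Gamma)$ if every trajectory with

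$$
\sum_{k=0}^{N_2}x_1^T(0,k)R_1(k)x_1(0,k)+\sum_{h=0}^{N_1}x_2^T(h,0)R_2(h)x_2(h,0)\le 1
\tag{2}
$$

satisfies

$$
x^T(h,k)\Gamma(h,k)x(h,k)<1,\qquad (h,k)\in\mathcal N_1\times\mathcal N_2 .
\tag{3}
$$

### B. The $+$ Operator

Let $P_1$ and $P_2$ be symmetric matrix-valued sequences, defined on the same index sets as $x_1$ and $x_2$. As in [6], for $(h,k)\in\mathcal N_1\times\mathcal N_2$ we write

$$
\begin{aligned}
P(h,k)&:=\operatorname{diag}\bigl(P_1(h,k),P_2(h,k)\bigr),\\
P^+(h,k)&:=\operatorname{diag}\bigl(P_1(h+1,k),P_2(h,k+1)\bigr).
\end{aligned}
\tag{4}
$$

Along a trajectory, put $V_r:=x_r^TP_rx_r$, $r=1,2$, and

$$
\begin{aligned}
V(h,k)&:=V_1(h,k)+V_2(h,k),\\
V^+(h,k)&:=V_1(h+1,k)+V_2(h,k+1).
\end{aligned}
\tag{5}
$$

By (1), at each point of $\mathcal N_1\times\mathcal N_2$,

$$
V=x^TPx,\qquad V^+=x^TA^TP^+Ax .
\tag{6}
$$

## III. A Sufficient Condition for the FRS of 2D-Systems

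The statement below is the main theorem of [6].

**Theorem 1.** *Let $R(h,k)=\operatorname{diag}(R_1(k),R_2(h))$ and $\Gamma(h,k)=\operatorname{diag}(\Gamma_1(h,k),\Gamma_2(h,k))$ be symmetric and positive definite. Suppose that a symmetric block-diagonal sequence $P$, as in (4), satisfies*

$$A^T(h,k)P^+(h,k)A(h,k)-P(h,k)<0,\qquad (h,k)\in\mathcal N_1\times\mathcal N_2, \tag{7a}$$

$$P(h,k)>\Gamma(h,k),\qquad (h,k)\in\mathcal N_1\times\mathcal N_2, \tag{7b}$$

$$P_1(0,k)\le R_1(k),\qquad k\in\mathcal N_2, \tag{7c}$$

$$P_2(h,0)\le R_2(h),\qquad h\in\mathcal N_1, \tag{7d}$$

$$P_1(N_1+1,k)\ge0,\qquad 0\le k<N_2, \tag{7e}$$

$$P_2(h,N_2+1)\ge0,\qquad 0\le h<N_1. \tag{7f}$$

*Then system (1) is finite-region stable with respect to $(\mathcal N_1\times\mathcal N_2,R,\Gamma)$.*

*Proof.* Take a trajectory satisfying (2). The hypotheses give three facts.

- (i) By (6) and (7a), $V-V^+\ge0$ on $\mathcal N_1\times\mathcal N_2$.
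- (ii) By (7b), (7e) and (7f), all values of $V_1$ and $V_2$ are nonnegative, except possibly $V_1(N_1+1,N_2)$ and $V_2(N_1,N_2+1)$.
- (iii) By (2), (7c) and (7d), $\sum_{j=0}^{N_2}V_1(0,j)+\sum_{i=0}^{N_1}V_2(i,0)\le1$.

For any $(h,k)\in\mathcal N_1\times\mathcal N_2$, we then have

$$
\begin{aligned}
V(h,k)-V^+(h,k)
&\le\sum_{i=0}^{h}\sum_{j=0}^{k}\bigl[V(i,j)-V^+(i,j)\bigr]\\
&=\sum_{j=0}^{k}\bigl[V_1(0,j)-V_1(h+1,j)\bigr]+\sum_{i=0}^{h}\bigl[V_2(i,0)-V_2(i,k+1)\bigr]\\
&\le 1-V_1(h+1,k)-V_2(h,k+1)\;=\;1-V^+(h,k).
\end{aligned}
\tag{8}
$$

The first line holds by (i). The second follows from (5), since the $V_1$ terms telescope in $i$ and the $V_2$ terms in $j$. In the third, the terms with a plus sign total at most $1$, by (ii) and (iii), and we have dropped $-V_1(h+1,j)$ for $j<k$ and $-V_2(i,k+1)$ for $i<h$, which are nonpositive by (ii).

Cancelling $V^+(h,k)$ gives $V(h,k)\le1$. If $x(h,k)\ne0$, then (7b) yields $x^T(h,k)\Gamma(h,k)x(h,k)<V(h,k)\le1$. If $x(h,k)=0$, the inequality in (3) is trivial. $\blacksquare$

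**Remark 1.** The inequalities between $\Gamma$ and $R$ required in Definition 1 follow from (7b)–(7d), so they need not be assumed in Theorem 1. No sign condition is needed on $P_1(N_1+1,N_2)$ or $P_2(N_1,N_2+1)$. These blocks enter (8) only for $(h,k)=(N_1,N_2)$, through the term $V^+(h,k)$ that cancels.

**Remark 2.** Linearity of the system and the quadratic form of $V_1,V_2$ play no role in (8). The bound $V\le1$ holds for any two real arrays satisfying (i)–(iii), including those arising from a nonlinear Roesser system.

### A. Comparison with the Previous Literature

The proof in [6] follows the sum of $V$ along the part of the anti-diagonal $h+k=M$ that lies in the region. As $M$ increases, this segment first grows, then keeps its length, and finally shrinks. Taking $N_1<N_2$, that proof therefore treats separately the ranges

$$
0\le M<N_1,\qquad N_1\le M<N_2,\qquad N_2\le M<N_1+N_2 .
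$$

Each range has its own recursion in $M$, with its own boundary terms. The three recursions are derived, iterated and then joined together.

In (8), the summation set is fitted to the point under examination. It is always a rectangle contained in the region, so one formula covers interior points, edges and corners, for all $N_1$ and $N_2$. That formula replaces all three recursions.

The dissipation inequality of [10, Definition 2], taken with zero supply rate and written in our notation, reads

$$
\sum_{j=0}^{k}V_1(h+1,j)+\sum_{i=0}^{h}V_2(i,k+1)\le\sum_{j=0}^{k}V_1(0,j)+\sum_{i=0}^{h}V_2(i,0).
\tag{9}
$$

It says that the double sum in (8) is nonnegative. For $h,k\ge1$, applying it at $(h-1,k)$ and at $(h,k-1)$, together with (ii) and (iii), gives $V_1(h,k)\le1$ and $V_2(h,k)\le1$. This yields only $V(h,k)\le2$. The next example shows that (9) cannot give a better constant, even when it holds along all trajectories.

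**Example 1.** Let $N_1=N_2=1$, let $x_1,x_2$ be scalars, and take $P_1=P_2=1$, $R=I$ and $\Gamma=0.9\,I$. Then (7b)–(7f) hold. For $0<s\le1/2$ and $c:=\sqrt{1-s^2}$, set

$$
A(0,0)=\begin{pmatrix}s&0\\ s&0\end{pmatrix},\quad
A(0,1)=\begin{pmatrix}0&c/s\\ 0&0\end{pmatrix},\quad
A(1,0)=\begin{pmatrix}0&0\\ c/s&0\end{pmatrix},\quad
A(1,1)=0 .
$$

With $a:=x_1(0,0)$, every trajectory has

$$
x_1(1,0)=x_2(0,1)=sa,\qquad x_1(1,1)=x_2(1,1)=ca,\qquad x_1(2,\cdot)=x_2(\cdot,2)=0 .
$$

At $(h,k)=(0,0),(0,1),(1,0),(1,1)$, the left side of (9) equals $2s^2a^2$, $a^2$, $a^2$ and $0$, respectively. The right side is at least $a^2$, so (9) always holds.

Now take $a=1$ and all other boundary data zero, so that (2) holds. Then $V(1,1)=2c^2\ge3/2$, and (3) fails at $(1,1)$. Moreover, $V(1,1)\to2$ as $s\to0$.

Thus (9) cannot replace (7a) in Theorem 1. The factor $2$ is removed by the first line of (8), which bounds the double sum from below by its corner term instead of by zero.

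## IV. Conclusions

The DLMI condition of [6] for the FRS of linear time-varying discrete-time Roesser systems follows from one telescoping sum over a rectangle, in which the corner term is kept. The hypotheses and the conclusion are unchanged. The results of [6] on iterative learning control and finite-region stabilization use that theorem only through its statement, so the present proof can replace the original one there as well.
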